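# Anonymous Memoryless Healing Laws for Periodic Epidemic Processes: A Converse Theorem and the Effect of Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distributed healing laws keep the disease-free equilibrium (DFE) of the discrete-time susceptible-infected-susceptible (SIS) model stable on every periodic network. At each step, the agents are regrouped arbitrarily into contact patterns from a given catalog. The law is anonymous and memoryless: it sees only the present pattern. We prove that the worst growth factor, over all population sizes and periodic regroupings, is the minimum over $q\in[1,\infty]$ of the supremum of the $\ell_q$ norms of the linearized closed-loop patterns. Hence a law stabilizes all these networks if, and only if, one $\ell_q$ norm is a common Lyapunov function. If every pattern with in-strengths at most one is allowed, the zero-margin law of Gracy, Paré, Sandberg and Johansson is the least such law. If the patterns are those with in- and out-strengths below one, the minimal laws that use only these two numbers form an explicit one-parameter family. Finally, for a single pattern with positive closed-loop diagonal and a nondegenerate optimal exponent in $(1,\infty)$, the logarithm of the joint spectral radius for $n$ agents falls short of its limit by $(K+o(1))/\log^2 n$, with an explicit constant $K\ge0$.

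## I. Introduction

People meet in households, workplaces and vehicles, and these groups dissolve and re-form according to daily and weekly routines. A health authority may know what kinds of groups occur. It rarely knows who will move from one group to which other. Treatment rules that work without this knowledge are therefore valuable.

Gracy, Paré, Sandberg and Johansson [1] gave such a rule for the periodic SIS model. Each agent sets its healing rate to its in-strength, the total weight of its present incoming contacts, plus a margin. They describe this strategy as extreme. This raises a question: *which rules work on every periodic network, and can any of them prescribe less?*

We answer it for laws that depend on the present contacts only and do not use the names of the agents. We first compute the worst growth factor that regrouping can produce. We then read off the stabilizing laws, and determine how the worst case depends on the population size.

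### Related Works

For a given periodic network, [1] relates stability of the DFE to the product of the linearized matrices over a period. For arbitrary switching, the relevant quantity is the joint spectral radius [2], and the Lyapunov functions are extremal norms [3], [4]. These are hard to obtain. It is undecidable whether the joint spectral radius is at most one [5], and the standard classes of Lyapunov functions admit no complexity bound in terms of the dimension [6]. The spectral radius of a fixed nonnegative matrix multiplied by a permutation is studied in [7]. All these results concern a fixed number of agents.

Degree-proportional healing on static networks appears in [8], [9]. On static networks it has many competitors, such as the weighted geometric means of row and column sums in Ostrowski's theorem [10], and more generally the G-functions of [11]. To our knowledge, the corresponding classification for periodic networks has not been considered.

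Two of our tools come from other areas. Krivine's theorem [12] finds approximate copies of $\ell_q$ inside general normed sequence spaces, and suggests another route to Theorem 1. Our proof of that theorem is elementary. It adapts the tensor-power method with which Aubrun and Nechita [13] characterized the $\ell_q$ norms. A correction of order $1/\log^2 n$ is known for fronts with a cutoff [14] and for branching-selection particle systems [15]. We borrow from that literature the idea of a cosine-shaped weight on a window of logarithmic length. Those results do not apply to the worst-case matrix products considered here.

### Contributions

For anonymous memoryless laws, we prove the following.

1. The supremum of the joint spectral radius over all population sizes is given by a one-parameter norm minimization (Theorem 1). A version for seasonal laws follows (Corollary 1).
2. The DFE is stable on all periodic networks if, and only if, some $\ell_q$ norm is a common Lyapunov function. When all healing rates lie in $(0,1)$, this is also equivalent to global asymptotic stability (GAS) on all periodic networks (Theorem 2).
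3. If all patterns with in-strengths at most one may occur, no stabilizing law gives any agent less than its in-strength (Corollary 2). For the patterns with in- and out-strengths below one, we find all stabilizing laws that use only these two strengths (Theorem 3).
4. For a single pattern satisfying a nondegeneracy assumption, we find the joint spectral radius for $n$ agents up to an error $o(1/\log^2 n)$ (Theorem 4).

### Outline

Section II states the problem, and Section III collects the tools. Sections IV–VI contain the results, Section VII gives an example, and Section VIII concludes. The longer proofs are in the Appendix.

### Notation

Let $[n]=\{1,\dots,n\}$. The indicator vector of a set $\mathcal J$ is $\mathbf 1_{\mathcal J}$. Inequalities between vectors or matrices are entrywise. The spectral radius is $\rho(\cdot)$, and $\|\cdot\|_q$ denotes the $\ell_q$ norm and its induced matrix norm, with $1/0=\infty$. Direct sums and Kronecker products are written $\oplus$ and $\otimes$. Logarithms are natural unless a base is shown.

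## II. Problem Formulation

The model of [1] is

$$x(k+1)=x(k)+\big((I-X(k))B(k)-D(k)\big)x(k),\tag{1}$$

where $x(k)\in[0,1]^n$ holds the infection levels and $X(k)=\operatorname{diag}x(k)$. The entry $\beta_{ij}(k)\geq0$ of $B(k)$ is the rate at which $j$ infects $i$, and $D(k)=\operatorname{diag}(\delta_i(k))$ holds the healing rates. We have absorbed the sampling parameter into $B$ and $D$. The DFE is $x=0$. The *in-strength* and *out-strength* of agent $i$ are $r_i=\sum_j\beta_{ij}$ and $c_i=\sum_j\beta_{ji}$.

A *pattern* is a nonnegative square matrix whose graph is weakly connected; size one is allowed. A *catalog* $\mathcal B$ is a nonempty, possibly infinite, set of patterns. A *healing law* assigns to each $B\in\mathcal B$ a diagonal matrix $D_B$ of the same size.

**Assumption 1.** Every pattern has row sums at most one, and the diagonal entries of every $D_B$ lie in $[0,1]$. ■

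**Assumption 2.** For each $k$ there are a permutation matrix $\Pi$ and patterns $B_1,\dots,B_m\in\mathcal B$ such that

$$B(k)=\Pi(B_1\oplus\dots\oplus B_m)\Pi^\top,\qquad D(k)=\Pi(D_{B_1}\oplus\dots\oplus D_{B_m})\Pi^\top .\quad■$$

Assumption 1 is the well-posedness condition of [1]. Assumption 2 says that the agents form groups, and that each agent's rate is determined by its position in its present group. Communication within a group is unrestricted. Names, past contacts and infection levels are not used. The law $\delta_i=r_i+\gamma$ of [1], with a common margin $\gamma$, is of this kind.

A *schedule* is a sequence $(B(k),D(k))$ as in Assumption 2.

**Definition 1.** A law is *safe* if the DFE of (1) is Lyapunov stable in $[0,1]^n$ for every $n$ and every periodic schedule. ■

We pursue three objectives:

1. compute the worst growth factor near the DFE under a given law;
2. characterize the safe laws and find the minimal ones;
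3. quantify the dependence of the worst growth factor on $n$.

## III. Preliminaries

Put $M(k)=I-D(k)+B(k)\geq 0$ and $M_B=I-D_B+B$.

**Lemma 1.** Under Assumptions 1–2, the cube $[0,1]^n$ is invariant, and
$$(1-\|x(k)\|_\infty)\,M(k)x(k)\le x(k+1)\le M(k)x(k).\quad■$$

*Proof:* Both claims follow from $x_i(k+1)=(1-\delta_i)x_i+(1-x_i)(Bx)_i$. □

Let $\mathcal G$ be a nonempty family of nonnegative square matrices with uniformly bounded row sums, such as $\{M_B:B\in\mathcal B\}$. Let $\mathcal M_n$ be the set of $n\times n$ matrices $\Pi(G_1\oplus\dots\oplus G_m)\Pi^\top$ with $G_l\in\mathcal G$. We consider only those $n$ for which $\mathcal M_n$ is nonempty, and define

$$\rho_n=\sup\big\{\rho(M(p-1)\cdots M(0))^{1/p}:\ p\ge1,\ M(k)\in\mathcal M_n\big\}.$$

The first tool is a form of the Schur test.

**Lemma 2.** Let $\theta\in[0,1]$ and $0\le Q_{ij}\le R_{ij}^{1-\theta}C_{ij}^{\theta}$. Suppose that $R\ge0$ has row sums at most $r$ and $C\ge0$ has column sums at most $c$. Then $\|Q\|_{1/\theta}\le r^{1-\theta}c^\theta$. ■

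*Proof:* The case $\theta=0$ is clear. Otherwise, Hölder's inequality gives $|(Qx)_i|^{1/\theta}\le r^{(1-\theta)/\theta}\sum_jC_{ij}|x_j|^{1/\theta}$. Sum over $i$. □

The second is the usual extremal norm [2], [4], which here inherits the symmetry of $\mathcal M_n$.

**Lemma 3.** Every entry of a product of $t$ matrices from $\mathcal M_n$ is at most $\rho_n^t$. In particular, $\rho_n$ is the joint spectral radius of $\mathcal M_n$. For each positive $\varrho\ge\rho_n$ there is a monotone, permutation-invariant norm $\|\cdot\|_*$ on $\mathbb R^n$ such that

$$\|Mx\|_*\le\varrho\|x\|_*\qquad(M\in\mathcal M_n).$$

The function $f(a)=\|\mathbf 1_{[a]}\|_*$ is nondecreasing, $f(1)=1$, and $f(a)/a$ is nonincreasing. ■

*Proof:* See Appendix. □

The last lemma is needed only for Theorem 4 and the example. Its uniqueness part is classical; see [16].

**Lemma 4.** Let $G\ge0$ have a positive diagonal and a weakly connected graph. For $1<s<\infty$, the maximizer of $\|Gv\|_s$ over $v\ge0$ with $\|v\|_s=1$ is unique, is positive, and depends smoothly on $s$. ■

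*Proof:* See Appendix. □

## IV. Worst-Case Growth

Every induced $\ell_q$ norm gives an upper bound on $\rho_n$. For fixed $n$, the bound need not be attained. The first result says that the best of these bounds is exact when the population is unrestricted.

**Theorem 1.** For every family $\mathcal G$ as in Section III,

$$\sup_n\rho_n=\min_{q\in[1,\infty]}\ \sup_{G\in\mathcal G}\|G\|_q .\tag{2}$$

In particular, the minimum is attained. ■

*Proof:* See Appendix. □

**Remark 1.** By the Riesz–Thorin theorem, $\log\sup_G\|G\|_{1/\theta}$ is convex in $\theta\in[0,1]$. The norms of nonnegative matrices can be approximated efficiently [16], [17]. For a finite catalog, the worst case over all populations therefore reduces to a one-dimensional convex search. No matrix products have to be examined. ■

The formula extends to a virus that mutates seasonally, and to treatment that is available during only part of the period, as in the last experiment of [1].

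**Corollary 1.** Let $\mathcal G_0,\dots,\mathcal G_{S-1}$ be families as in Section III, and let $M(k)$ be assembled from $\mathcal G_{k\bmod S}$. The supremum of $\rho(M(p-1)\cdots M(0))^{S/p}$, over all $n$, all multiples $p$ of $S$ and all such sequences, equals

$$\min_{q\in[1,\infty]}\ \prod_{s=0}^{S-1}\ \sup_{G\in\mathcal G_s}\|G\|_q.\quad■$$

*Proof:* See Appendix. □

## V. Distributed Control Strategies

We now return to the nonlinear model.

**Theorem 2.** Under Assumptions 1–2, the following are equivalent.

(a) The law is safe.

(b) There is $q\in[1,\infty]$ such that $\|M_B\|_q\le1$ for all $B\in\mathcal B$.

(c) There is $q\in[1,\infty]$ such that $\|x(k)\|_q$ is nonincreasing along every trajectory of (1), for every schedule.

If all prescribed healing rates lie in $(0,1)$, these are also equivalent to:

(d) The DFE is GAS for every $n$ and every periodic schedule. ■

*Proof:* See Appendix. □

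The exponent in (b) must be the same for all patterns. A few patterns can therefore constrain the treatment in all the others.

**Corollary 2.** Under Assumptions 1–2, suppose that there is $b>0$ such that, for every $m$, some pattern has $m$ entries of size at least $b$ in one column. Then a law is safe if, and only if, $\delta_i\ge r_i$ at every position of every pattern. ■

*Proof:* Such a pattern has $\|M_B\|_q\ge bm^{1/q}$, so (b) can hold only for $q=\infty$. The $i$th row sum of $M_B$ is $1-\delta_i+r_i$. □

The hypothesis holds for the catalog of all patterns allowed by Assumption 1. It also holds for the strongly connected ones alone.

**Remark 2.** For these catalogs, the zero-margin law of [1, Corollary 4] cannot be lowered for a single agent in a single pattern. This remains true however much the other rates are raised, and even if each agent knows its whole group. ■

Other laws become available when out-strengths are bounded too. For $\theta\in[0,1]$, define

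$$F_\theta(r,c)=1-(1-r)^{1-\theta}(1-c)^{\theta}.$$

**Theorem 3.** Let $\mathcal B$ consist of all patterns whose row and column sums are below one. Let $\delta_i=F(r_i,c_i)$ for an arbitrary function $F:[0,1)^2\to[0,1]$. This law is safe if, and only if, there is $\theta\in[0,1]$ such that $F\ge F_\theta$ on $[0,1)^2$. ■

*Proof:* See Appendix. □

The functions $F_\theta$ are pairwise incomparable, so they are exactly the minimal safe laws of this form. The law of [1] is $F_0$.

**Remark 3.** Let $0<\theta<1$. On a static network, Ostrowski's theorem [10] shows that $\delta_i=r_i^{1-\theta}c_i^\theta$ gives $\rho(M)\le1$. This law is not safe, since it vanishes on both axes and no $F_{\theta'}$ does. Even the larger arithmetic mean $(1-\theta)r+\theta c$ is not safe. Its slopes at the origin would force $\theta'=\theta$, and it is strictly below $F_\theta$ when $r\ne c$. On periodic networks, the geometric mean must be taken of $1-r$ and $1-c$. ■

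**Remark 4.** If $F$ is continuous and unsafe, a destabilizing schedule can be made strongly connected at every step, as assumed in parts of [1]. Add a small weight to every pair of agents; the spectral radius over a period stays above one. ■

## VI. Effect of the Population Size

A law that violates Theorem 2(b) may still stabilize every small population. We quantify this for a single pattern.

**Assumption 3.** We have $\mathcal G=\{G\}$, where the $d\times d$ matrix $G\geq0$ has a positive diagonal and a weakly connected graph. The function $\Lambda(s)=\log\|G\|_s$ attains its minimum over $[1,\infty]$ at a point $q\in(1,\infty)$ with $\Lambda''(q)>0$. ■

Let $\lambda=\|G\|_q$, let $u$ be the maximizer of Lemma 4 for $s=q$, and put $w=Gu/\lambda$. Define

$$\kappa=\sum_i w_i^q\log^2w_i-\sum_j u_j^q\log^2u_j,\qquad K=\frac{\pi^2\kappa^2}{2\Lambda''(q)}.$$

**Theorem 4.** Under Assumption 3, as $n\to\infty$ through multiples of $d$,

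$$\log\rho_n=\log\lambda-\frac{K+o(1)}{\log^2n}.\quad■$$

*Proof:* See Appendix. □

**Remark 5.** Suppose that $\kappa\neq0$, and rescale $G$ so that $\lambda=1+\varepsilon$. Since $\rho_n$ is nondecreasing along multiples of $d$, the least population with $\rho_n>1$ is $\exp\big((1+o(1))\sqrt{K/\varepsilon}\big)$ as $\varepsilon\downarrow0$. An unsafe law can thus pass every test on populations of moderate size, whatever periods are tried. ■

## VII. Example

Consider a group with one hub, four middle agents and four leaves. In the matrix $B_0$, the hub infects each middle agent with weight $1/4$, and each leaf infects its own middle agent with weight $1/2$. Take the pattern $\sigma B_0$ and the common healing rate $1-\sigma$, with $0<\sigma<1$. The closed-loop matrix is $\sigma G$, where $G=I+B_0$.

The contact graph is acyclic, so the DFE is GAS for every such $\sigma$ if the groups never change. The in-strength condition requires $\sigma\le4/7$. We compute the exact threshold under regrouping.

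By Lemma 4, the maximizer has a common value $v_1$ on the middle agents and a common value $v_2$ on the leaves. Let $v_0$ be its value at the hub. Then $\|G\|_s$ is the least $\nu>1$ such that

$$\Big(\frac{v_0}4+v_1+\frac{v_2}2\Big)^s\le\frac{\nu^s-1}{4}v_0^s+\nu^sv_1^s+(\nu^s-1)v_2^s\qquad\text{for all }v\ge0.$$

With $s'=s/(s-1)$, Hölder's inequality turns this into the equation $(\frac14+2^{-s'})(\nu^s-1)^{1-s'}+\nu^{-s'}=1$. In terms of $\theta=1/s$ and $\phi(\theta)=\log\|G\|_{1/\theta}$, it reads

$$(1-\theta)\log\big(\tfrac14+2^{-1/(1-\theta)}\big)+\phi=(1-\theta)\log\big(e^{\phi/(1-\theta)}-1\big)+\theta\log\big(e^{\phi/\theta}-1\big).$$

At $\theta=1/2$ this gives $\phi=\log\sqrt2$ and $\phi'=0$. A second differentiation gives $2\log^22+\phi''=-8\log^22+4\phi''$. Since $\phi$ is convex, Assumption 3 holds with

$$q=2,\qquad\lambda=\sqrt2,\qquad\Lambda''(2)=\phi''/16=\tfrac5{24}\log^22.$$

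The values at the hub, middle agents and leaves are $(2,1,1)/\sqrt{12}$ for $u$, and $(2,2,1)/\sqrt{24}$ for $w$. Hence $\kappa=-\frac1{12}\log^22$.

By Theorem 2, the DFE is GAS under all periodic regroupings exactly when $\sigma\le1/\sqrt2$. By Theorem 4, the closed loop satisfies

$$\log\rho_n=\log(\sqrt2\,\sigma)-\frac{\pi^2+o(1)}{60\,(\log_2n)^2}.$$

## VIII. Conclusion

For anonymous memoryless healing laws, stability on all periodic networks is equivalent to the existence of a common $\ell_q$ Lyapunov function. This identifies the law of [1] as the least safe law when all well-posed patterns may occur. It also yields the minimal strength-based laws when both strengths are below one. For a single nondegenerate pattern, we determined the leading finite-population correction.

Laws that use memory, names or infection levels are not covered. It also remains to find the worst growth factor when the period is fixed, and the finite-population correction when the optimal exponent is $1$ or $\infty$, or when several patterns attain the optimum.

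## Appendix

### Proof of Lemma 3

Let $P$ be a product of $t$ matrices from $\mathcal M_n$. Let $\Pi$ exchange $i$ and $j$, with $\Pi=I$ if $i=j$. Then $\Pi P\Pi$ is also such a product, so

$$P_{ij}^2\le(\Pi P\Pi\cdot P)_{jj}\le\rho(\Pi P\Pi\cdot P)\le\rho_n^{2t}.$$

Define $\|x\|_*=\sup\varrho^{-t}\big\|P|x|\big\|_\infty$, where the supremum is over all $t\ge0$ and all such products. This is a monotone norm with $\|x\|_\infty\le\|x\|_*\le\|x\|_1$ and $\|Mx\|_*\le\varrho\|x\|_*$. It is permutation invariant because $\mathcal M_n$ is closed under conjugation by permutations.

Finally, the indicators of the $a$-element subsets of $[a+1]$ sum to $a\mathbf 1_{[a+1]}$. Hence $af(a+1)\le(a+1)f(a)$. □

### Proof of Lemma 4

Suppose that a maximizer $v$ has a zero entry. By connectivity and the positive diagonal, some row of $G$ has positive entries both in a column where $v$ vanishes and in a column where it does not. Raising the vanishing entry to $t$ increases $\|Gv\|_s$ by order $t$, and $\|v\|_s$ by order $t^s$. This contradicts maximality, so all maximizers are positive.

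Regard $\|Gv\|_s^s$ as a function of $(v_j^s)_j$ in the open simplex. Its second derivative in the direction $(v_j^s\xi_j)_j$ is

$$-\frac{s-1}{s}\sum_i(Gv)_i^s\operatorname{Var}_i(\xi),$$

where $\operatorname{Var}_i$ is the variance under the weights $G_{ij}v_j/(Gv)_i$. By connectivity, this vanishes only for constant $\xi$. A constant $\xi$ is tangent to the simplex only if it is zero. The Hessian is therefore negative definite. This gives uniqueness, and the implicit function theorem gives smoothness. □

### Proof of Theorem 1

Each $M\in\mathcal M_n$ satisfies $\|M\|_q\le\sup_G\|G\|_q$. Thus $\varrho:=\sup_n\rho_n\le\sup_G\|G\|_q$ for every $q$, and we must find a $q$ for which the reverse inequality holds. If $\varrho=0$, all members of $\mathcal G$ vanish by Lemma 3. So assume $\varrho>0$.

*Step 1: Blocks.* For $G_1,\dots,G_m\in\mathcal G$, let $H=G_1\otimes\dots\otimes G_m$ have size $n$. Then

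$$H=\prod_{l=1}^m(I\otimes G_l\otimes I),\tag{3}$$

with identity matrices of suitable sizes. Each factor is permutation similar to a direct sum of copies of $G_l$, and so belongs to $\mathcal M_n$.

A *block of length $m$* is a nonzero submatrix of such an $H$, with row set $\mathcal I$ and column set $\mathcal J$, whose row sums all equal some $r$ and whose column sums all equal some $c$. Note that $r|\mathcal I|=c|\mathcal J|$.

Since $H\mathbf 1_{\mathcal J}\ge r\mathbf 1_{\mathcal I}$, Lemma 3 gives $rf(|\mathcal I|)\le\varrho^mf(|\mathcal J|)$. If $|\mathcal I|\ge|\mathcal J|$, then $r\le\varrho^m$ because $f$ is nondecreasing. Otherwise, $c\le\varrho^m$ because $f(a)/a$ is nonincreasing. Every block therefore satisfies

$$\min(r,c)\le\varrho^m.\tag{4}$$

*Step 2: A common exponent.* Let $\Sigma\subset\mathbb R^2$ be the set of points $(\log r-m\log\varrho,\ \log c-m\log\varrho)$ arising from blocks. The Kronecker product of two blocks is a block, so $\Sigma$ is closed under addition. By (4), $\Sigma$ misses the open positive quadrant.

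Its convex hull misses the quadrant too. Otherwise, a convex combination with rational weights would lie in the quadrant, and clearing denominators would give a point of $\Sigma$ there. Separating the two convex sets yields $\theta\in[0,1]$ such that

$$r^{1-\theta}c^\theta\le\varrho^m\qquad\text{for every block}.\tag{5}$$

*Step 3: Blocks control the norm.* Let $G\in\mathcal G$ be nonzero and of size $d$. The rows and columns of $G^{\otimes m}$ are indexed by words in $[d]^m$. Classify the words by the number of occurrences of each letter. There are at most $(m+1)^d$ classes.

Permuting the $m$ positions preserves $G^{\otimes m}$ and acts transitively on each class. Hence every pair of classes defines either a zero submatrix or a block. The triangle inequality and Lemma 2 give, for every $\vartheta\in[0,1]$,

$$\|G\|_{1/\vartheta}^m\le\|G^{\otimes m}\|_{1/\vartheta}\le(m+1)^{2d}\max r^{1-\vartheta}c^{\vartheta},\tag{6}$$

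where the maximum is over these blocks. Take $\vartheta=\theta$, apply (5), and let $m\to\infty$. This gives $\|G\|_{1/\theta}\le\varrho$. □

### Proof of Corollary 1

For every $q$, the product of norms is an upper bound by submultiplicativity. For the converse, apply Theorem 1 to the family of all $G_{S-1}\otimes\dots\otimes G_0$ with $G_s\in\mathcal G_s$. By (3), any permuted direct sum of such matrices is realized by $S$ consecutive steps, one from each season. So, for some $q$, the supremum in the corollary is at least

$$\sup\|G_{S-1}\otimes\dots\otimes G_0\|_q\ge\prod_s\sup_{G\in\mathcal G_s}\|G\|_q.\qquad□$$

### Proof of Theorem 2

Lemma 1 gives (b)⇒(c). The implications (c)⇒(a) and (d)⇒(a) are immediate.

Suppose that (b) fails. By Theorem 1, some $p$-periodic schedule has a product $P=M(p-1)\cdots M(0)$ with $\rho(P)>1$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^p\rho(P)>1$. Let $x(0)$ be an arbitrarily small nonnegative eigenvector of $P$ for $\rho(P)$. If $\|x(k)\|_\infty\le\varepsilon$ for all $k$, then Lemma 1 gives

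$$x(lp)\ge\big((1-\varepsilon)^p\rho(P)\big)^lx(0)\qquad\text{for all }l,$$

which is impossible. Hence (a) fails.

It remains to prove (b)⇒(d) when the rates lie in $(0,1)$. Along a trajectory, $\|x(k)\|_q$ decreases to some $a\ge0$. Let $y(0)$ be a limit point of $(x(lp))_l$. By continuity, the trajectory $y(k)$ starting there has $\|y(k)\|_q=a$ for all $k$. We show that $a=0$.

Let $q<\infty$. We have $0\le y(k+1)=My-\operatorname{diag}(y)By$ and $\|My\|_q\le a$. Constancy of the norm therefore forces $y_i(By)_i=0$ for all $i$ and $k$. Once $y_i$ is positive, it stays positive because $\delta_i<1$. From then on, $y_i(k+1)=(1-\delta_i(k))y_i(k)$, which tends to zero. Thus $a=0$.

Let $q=\infty$ and suppose that $a>0$. Since $r_i\le\delta_i$,
$$y_i(k+1)\le(1-\delta_i)y_i+(1-y_i)\delta_ia.$$
The right side is affine in $y_i\in[0,a]$. Its endpoint values, $\delta_ia$ and $a-\delta_ia^2$, are both below $a$. This contradicts $\|y(k+1)\|_\infty=a$. □

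### Proof of Theorem 3

Suppose that $F\ge F_\theta$. The matrix $R=I-\operatorname{diag}(r_i)+B$ is row stochastic, and $C=I-\operatorname{diag}(c_i)+B$ is column stochastic. Both agree with $M_B$ off the diagonal. On the diagonal, Hölder's inequality gives

$$(M_B)_{ii}\le(1-r_i)^{1-\theta}(1-c_i)^\theta+\beta_{ii}\le R_{ii}^{1-\theta}C_{ii}^\theta.$$

By Lemma 2, $\|M_B\|_{1/\theta}\le1$, so the law is safe.

Conversely, take $q=1/\theta$ from Theorem 2(b). Fix $(r,c)\in[0,1)^2$ and put $g=1-F(r,c)$. Form three layers, of sizes $N_1=\lfloor Nr\rfloor+1$, $N$ and $N_3=\lfloor Nc\rfloor+1$. Each agent of the first layer infects each agent of the second with weight $r/N_1$. Each agent of the second infects each agent of the third with weight $c/N_3$.

All row and column sums are below one, and the agents of the second layer have strengths $(r,c)$. The network is a direct sum of patterns from $\mathcal B$, so its closed-loop matrix $M$ has $\|M\|_q\le1$.

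If $q=\infty$, a row of the second layer gives $g+r\le1$, as required. Otherwise, apply $M$ to the vector with values $s,1,0$ on the three layers:

$$N(g+rs)^q+N_3(Nc/N_3)^q\le N+N_1s^q .$$

Dividing by $N$ and letting $N\to\infty$ gives $(g+rs)^q\le1-c+rs^q$. For $s=((1-c)/(1-r))^\theta$, the right side equals $s^q$. Hence $g\le(1-r)s=1-F_\theta(r,c)$. □

### Proof of Theorem 4: upper bound

Write $\Lambda''=\Lambda''(q)$. If $\kappa=0$, the bound $\rho_n\le\lambda$ suffices. Otherwise, fix $0<K_0<K$ and put

$$L=\frac{\log n+3\log\log n}{q},\qquad\epsilon=\frac{K_0}{(qL)^2},\qquad\lambda'=\lambda e^{-\epsilon}.$$

We show that $\rho_n\le\lambda'$ for large $n$, using a perturbed $\ell_q$ Lyapunov function.

Choose $0<\omega<\pi$ with $K_0<K\omega^2/\pi^2$. Let $\psi$ be a smooth, compactly supported function on $\mathbb R$ that equals $\frac{\kappa}{q\Lambda''}\log\cos(\omega(s-\frac12))$ on a neighborhood of $[0,1]$. On $[0,1]$,

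$$\frac{K_0}{q}+\frac{q\Lambda''}2\psi'^2+\frac\kappa2\psi''=\frac1q\Big(K_0-\frac{K\omega^2}{\pi^2}\Big)<0.\tag{7}$$

Define $\Phi(\xi)=\xi^q\exp\psi(L^{-1}\log\xi)$ for $\xi>0$. We claim that there is $c_0>0$ such that, for large $L$ and all $\xi\in[1,e^L]^d$,

$$\sum_i\Phi\big((G\xi)_i/\lambda'\big)\le(1-c_0L^{-2})\sum_j\Phi(\xi_j).\tag{8}$$

Write $\xi=e^\ell v$ with $\|v\|_q=1$, so that $0\le\ell\le L+\log d$. Put $s=\ell/L$, $\tilde q=q+\psi'(s)/L$ and $\hat v=Gv/\lambda'$. Taylor's formula gives, uniformly for $\tau>0$ in bounded sets,

$$\frac{\Phi(e^\ell\tau)}{\Phi(e^\ell)}=\tau^{\tilde q}+\frac{\psi''(s)}{2L^2}\tau^q\log^2\tau+O(L^{-3}).$$

Uniformity near $\tau=0$ holds because $\tau^{q/2}$ dominates every power of $|\log\tau|$ and the factor $e^{O(|\log\tau|/L)}$. It follows that

$$\frac{\sum_i\Phi(e^\ell\hat v_i)-\sum_j\Phi(e^\ell v_j)}{\Phi(e^\ell)}=\|\hat v\|_{\tilde q}^{\tilde q}-\|v\|_{\tilde q}^{\tilde q}+\frac{\psi''(s)}{2L^2}\Big(\sum_i\hat v_i^q\log^2\hat v_i-\sum_jv_j^q\log^2v_j\Big)+O(L^{-3}).\tag{9}$$

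Consider any sequence with $L\to\infty$ along which $v$ and $s$ converge. If $\lim v\ne u$, then (9) has a negative limit by Lemma 4. If $v\to u$, the expression in parentheses tends to $\kappa$. Moreover,

$$\|\hat v\|_{\tilde q}^{\tilde q}\le\|v\|_{\tilde q}^{\tilde q}\exp\big(\tilde q(\Lambda(\tilde q)-\Lambda(q)+\epsilon)\big).$$

So the upper limit of $L^2$ times (9) is at most the negative constant in (7). Since $\sum_j\Phi(e^\ell v_j)/\Phi(e^\ell)\to1$, compactness proves (8).

Now take any sequence $M(k)\in\mathcal M_n$. Define $\xi(0)=\mathbf 1$ and $\xi(k+1)=\max\{\mathbf 1,M(k)\xi(k)/\lambda'\}$, entrywise. Put

$$V(k)=\sum_i\Phi(\xi_i(k)),\qquad V^*=n\Phi(1)L^2/c_0 .$$

For large $n$, we have $V(0)\le V^*$. Suppose that $V(k)\le V^*$. Because $\psi$ is bounded and $e^{qL}=n\log^3n$, every entry of $\xi(k)$ is then at most $e^L$. Applying (8) to each group gives

$$V(k+1)\le(1-c_0L^{-2})V(k)+n\Phi(1)\le V^*.$$

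By induction, $M(k-1)\cdots M(0)\mathbf 1\le\lambda'^k\xi(k)\le\lambda'^ke^L\mathbf 1$ for all $k$. Hence $\rho_n\le\lambda'$. Letting $K_0\uparrow K$ proves the upper bound. □

### Proof of Theorem 4: lower bound

Put $\theta=1/q$. Let $\|\cdot\|_*$ and $f$ be given by Lemma 3 with $\varrho=\rho_n$. We first show that $f(a)$ is close to $a^\theta$. We then construct a vector that one step almost reproduces, up to a permutation and a scalar factor.

*Step 1: The function $f$.* We claim that, for every small $\eta>0$, there is $C$ independent of $n$ such that

$$C^{-1}a^{\theta-\eta}\le f(a)\le Ca^{\theta+\eta}\qquad(1\le a\le n).\tag{10}$$

Let $\vartheta=\theta\pm\eta$. Then $\|G\|_{1/\vartheta}>\lambda$. By (6), some block of some $G^{\otimes m}$ satisfies $r\tau^{\vartheta}>\lambda^m$, where $\tau=c/r=|\mathcal I|/|\mathcal J|$. This block does not depend on $n$.

By (3), $\|G^{\otimes m}\|_q\le\lambda^m$, and testing on $\mathbf 1_{\mathcal J}$ gives $r\tau^\theta\le\lambda^m$. Thus $\tau>1$ if $\vartheta>\theta$, and $\tau<1$ if $\vartheta<\theta$.

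If $ld^m\le n$, we can run $l$ disjoint copies of (3) and group the remaining agents arbitrarily. Since $\rho_n\le\lambda$, this gives

$$f(l|\mathcal I|)\le(\lambda^m/r)\,f(l|\mathcal J|)\le\tau^{\vartheta}f(l|\mathcal J|).\tag{11}$$

Assume first that $a\le n/d^m$.

For $\vartheta=\theta+\eta$, take $l=\lceil a/|\mathcal I|\rceil$ and $a'=l|\mathcal J|$. Then $f(a)\le\tau^\vartheta f(a')$ and $a'-a_0\le(a-a_0)/\tau$, where $a_0=|\mathcal J|\tau/(\tau-1)$. Iterate until the argument is at most $a_0+1$. The arguments decrease, and at most $\lceil\log_\tau a\rceil$ steps are needed. Hence $f(a)\le(a_0+1)(\tau a)^\vartheta$.

For $\vartheta=\theta-\eta$ and $a\ge|\mathcal J|$, take $l=\lfloor a/|\mathcal J|\rfloor$ and $a'=l|\mathcal I|$, so that $1\le a'<a$. Then $f(a)\ge\tau^{-\vartheta}f(a')$ and $a'+a_1\ge\tau(a+a_1)$, where $a_1=|\mathcal I|/(1-\tau)$. Iterate until the argument is below $|\mathcal J|$. The number $j$ of steps satisfies $\tau^ja\le|\mathcal J|+a_1$. Hence $f(a)\ge(a/(|\mathcal J|+a_1))^\vartheta$, which also holds trivially for $a<|\mathcal J|$.

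For $a>n/d^m$, compare with $\lfloor n/d^m\rfloor$, using the monotonicity of $f(a)$ and of $f(a)/a$. This changes only the constant, and the finitely many $n<d^m$ are absorbed in it. So (10) holds.

*Step 2: Local constants.* For small $z$, let $u(z)$ be the maximizer of Lemma 4 for the exponent $q+z$. Put

$$a_j(z)=\log u_j(z),\qquad b_i(z)=\log\frac{(Gu(z))_i}{\lambda},\qquad S(s,z)=\sum_ie^{sb_i(z)}-\sum_je^{sa_j(z)}.$$

Subscripts on $S$ denote partial derivatives, taken at $(q,0)$ unless indicated otherwise. Since $S(q,z)\le0=S(q,0)$, we have $S_z=0$ and $\chi:=-S_{zz}\ge0$. Next,

$$S(q+z,z)=e^{(q+z)(\Lambda(q+z)-\Lambda(q))}-1=\tfrac12q\Lambda''z^2+O(z^3),\tag{12}$$

so $S_s=0$. For fixed $s$ near $q$, the function

$$z\mapsto S(s,z)-\big(e^{s(\Lambda(s)-\Lambda(q))}-1\big)\|u(z)\|_s^s$$

is nonpositive and vanishes at $z=s-q$. Hence $S_z(s,s-q)=O((s-q)^2)$, which gives $S_{sz}=\chi$. Direct differentiation, with a dot denoting $d/dz$ at $0$, and (12) now yield

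$$S_{ss}=\kappa,\qquad\chi=q\Big(\sum_iw_i^qb_i\dot b_i-\sum_ju_j^qa_j\dot a_j\Big),\qquad\kappa+\chi=q\Lambda''.\tag{13}$$

For $\mu\in\mathbb R$, put $E_1=\kappa/2+\chi\mu$ and $E_2=E_1-\chi\mu^2/2$. Then

$$S(q+y,\mu y)=E_2y^2+O(|y|^3).\tag{14}$$

Fix $K_1>K$. We choose $\mu$ so that $E_1,E_2>0$ and $\pi^2E_1^2/E_2<K_1/q$. If $\kappa\ne0$, take $\mu=-\kappa/(\kappa+2\chi)$. This gives

$$E_1=\frac{\kappa^2}{2(\kappa+2\chi)},\qquad E_2=\frac{\kappa^2(\kappa+\chi)}{2(\kappa+2\chi)^2},\qquad\frac{\pi^2E_1^2}{E_2}=\frac Kq.$$

If $\kappa=0$, then $\chi>0$, and any sufficiently small $\mu>0$ works. We can therefore fix positive constants $A_0,A_1,\omega$ with

$$E_1A_0<K_1/q,\qquad E_1A_1<E_2,\qquad\frac{\pi}{2\sqrt{A_0A_1}}<\omega<\frac12.\tag{15}$$

*Step 3: The test vector.* Put

$$N=n/d,\qquad L=\theta\log n,\qquad T=\omega L,\qquad\epsilon=\frac{K_1}{\log^2n},\qquad\lambda'=\lambda e^{-\epsilon}.$$

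Let $\zeta\in(0,q(\frac12-\omega))$ be a small constant, to be fixed in Step 4, and assume $L\ge1/\zeta$. Let $y$ solve

$$y'=(A_0L^{-2}+A_1y^2)(1-y^2/\zeta^2),\qquad y(0)=0.\tag{16}$$

This function is odd and increasing, and $|y|<\zeta$. Since $(1-s)^{-1}\le1+2s$ on $[0,\frac14]$, it reaches $\zeta/2$ by time $\pi L/(2\sqrt{A_0A_1})+1/(A_1\zeta)$.

Let $Y(t)=\int_0^ty$, which is even and satisfies $0\le Y(t)\le\zeta|t|$. By (15), there is $c_1>0$, independent of $n$, such that for large $n$

$$Y(t)\ge c_1L+\tfrac\zeta2(|t|-T)\qquad(|t|\ge T).\tag{17}$$

The function $Z(t)=\sqrt N\exp(-qt-Y(t))$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. It changes by a bounded factor over intervals of bounded length, and

$$Z(T)\ge d^{-1/2}e^{\zeta L/2},\qquad Z(-T)\le\sqrt N\,n^\omega=o(N).\tag{18}$$

For $g\in[N]$, put $t_g=Z^{-1}(g)$. Let $x\in\mathbb R^n$ be the concatenation of the $N$ vectors $e^{t_g}u(\mu y(t_g))$, and let $\hat x=(I_N\otimes G)x/\lambda'$. By Lemma 3,

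$$\|\hat x\|_*\le(\rho_n/\lambda')\|x\|_*.\tag{19}$$

*Step 4: Counting entries.* Let $\mathcal N(\ell)$ and $\hat{\mathcal N}(\ell)$ be the numbers of entries of $x$ and of $\hat x$ that are at least $e^\ell$. We show that, for large $n$,

$$\hat{\mathcal N}(\ell)\ge\mathcal N(\ell)\qquad(|\ell|\le T).\tag{20}$$

In this step, implied constants do not depend on $\zeta$, $n$ or $\ell$. Put $\Delta(t)=L^{-2}+y(t)^2\le2\zeta^2$. From (16),

$$y'=O(\Delta),\qquad y''=O(\zeta\Delta),\qquad\Delta'=O(\zeta\Delta).$$

In particular, $\Delta$ changes by a bounded factor over intervals of bounded length.

Let $\alpha$ be any of the functions $a_j$ or $b_i+\epsilon$. The corresponding entry of $x$ or $\hat x$ in group $g$ is $\exp(t_g+\alpha(\mu y(t_g)))$. For small $\zeta$, the map $t\mapsto t+\alpha(\mu y(t))$ is an increasing bijection of $\mathbb R$. Let $s_\alpha$ be the preimage of $\ell$, so that $s_\alpha=\ell+O(1)$. The number of groups in which this entry is at least $e^\ell$ is

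$$\min\{N,\lfloor Z(s_\alpha)\rfloor\}.\tag{21}$$

Evaluate $y,y',\Delta$ at $\ell$, and $\alpha,\dot\alpha$ at $\mu y(\ell)$. Taylor's formula gives

$$\ell-s_\alpha=\alpha-\mu y'\alpha\dot\alpha+O(\zeta\Delta),$$

$$\log\frac{Z(s_\alpha)}{Z(\ell)}=(q+y)(\ell-s_\alpha)-\tfrac12y'(\ell-s_\alpha)^2+O(\zeta\Delta).$$

Consequently,

$$\frac{Z(s_\alpha)}{Z(\ell)}=e^{(q+y)\alpha}-y'e^{q\alpha}\big(\tfrac12\alpha^2+q\mu\alpha\dot\alpha\big)+O(\zeta\Delta).$$

In the term containing $y'$, we may replace $\alpha$ and $\dot\alpha$ by their values at $z=0$ and $\epsilon=0$, at a cost $O(\zeta\Delta)$. Summing, and using (13), (14) and (16), we get

$$\begin{aligned}\frac{\sum_iZ(s_{b_i+\epsilon})-\sum_jZ(s_{a_j})}{Z(\ell)}&=q\epsilon+E_2y^2-E_1y'+O(\zeta\Delta)\\&\ge\Big(\frac{K_1}q-E_1A_0\Big)L^{-2}+(E_2-E_1A_1)y^2-O(\zeta\Delta).\end{aligned}$$

By (15), we can fix $\zeta$ so small that this is at least $c_2L^{-2}$ for a constant $c_2>0$.

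For $|\ell|\le T$ and large $n$, (18) shows that the cap $N$ in (21) is inactive. Thus

$$\hat{\mathcal N}(\ell)-\mathcal N(\ell)\ge c_2L^{-2}Z(T)-d\ge0,$$

which proves (20). Formula (21) also gives $\mathcal N(\ell)=O(Z(\ell))$ for all $\ell$, and $\mathcal N(0)\ge c_3\sqrt n$ for a constant $c_3>0$.

*Step 5: Conclusion.* The decreasing rearrangement of $x$ is $\int_{\mathbb R}e^\ell\mathbf 1_{[\mathcal N(\ell)]}\,d\ell$, and likewise for $\hat x$. The norm is monotone and permutation invariant, so (20) gives

$$\|x\|_*\le\|\hat x\|_*+\int_{|\ell|>T}e^\ell f(\mathcal N(\ell))\,d\ell .$$

By (10), the integrand is $O(n^{\eta+\theta/2}e^{-\theta Y(\ell)})$. By (17), the integral is therefore $O(n^{\eta+\theta/2-\theta^2c_1})$. On the other hand, (10) gives $\|x\|_*\ge f(\mathcal N(0))\ge c_4n^{\theta/2-\eta}$ for some $c_4>0$.

Choose $\eta\le\theta^2c_1/4$. Combining these estimates with (19), we obtain

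$$\rho_n\ge\lambda'\big(1-O(n^{-\theta^2c_1/2})\big).$$

Hence $\log\rho_n\ge\log\lambda-(K_1+o(1))/\log^2n$. Letting $K_1\downarrow K$ completes the proof. □
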